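\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Qb}{\tilde{Q}}
\newcommand{\Pb}{\tilde{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Maximal Value of Timing and Resale\\ under Heterogeneous Pricing Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

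\begin{abstract}
Two risk-neutral traders use equivalent pricing measures, and their buy-and-hold prices for claims with payoff in $[0,1]$ never differ by more than $\eps$. We determine how much the right to time trades can add to the value of such a claim. With free resale and no short sales, the supremum of the Harrison--Kreps bubble over all horizons and information structures is $\frac{\eps}{2}(3+\log\frac{1}{2\eps})$ for $\eps\le\frac12$, and $2\eps-\eps^2$ otherwise. We also find the sharp bound on the resale price of a claim with a given buy-and-hold price, and the sharp bound on the bubble when only $n$ resales are allowed, for every $n$. These bounds are approached by at-the-money Puts in Markovian stochastic volatility models. For $K$ traders, the largest bubble is $\frac14D\log\frac1D+O(D)$ uniformly in $K$, where $D\le1$ is the total gain that the traders expect from static side bets of unit size.
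\end{abstract}

{\bf Keywords}: optimal timing, resale option, speculative bubbles, concatenation of measures, bimartingales

\section{Introduction}

An investor who prices an option differently from the market can trade at once and hold her position to expiry. She can also choose when to trade. \citet{LL} isolated the value of this second possibility. In their model the buyer and the market use equivalent martingale measures $\Qb$ and $Q$, and timing a purchase amounts to \emph{concatenating} the two measures at a stopping time. They gave sign conditions for the timing decision to be trivial, and examples in which timing supplies most of the profit. Their analysis raises a basic question. Given the disagreement that is visible in today's prices, how much can timing be worth, and how does the answer grow when trading is repeated?

Repeated trading leads to a classical equilibrium. If a claim can be resold but not shorted, risk-neutral traders bid its price up to the largest expected payoff under any concatenation of their measures. This is the price of \citet{HK}. Its excess over the highest buy-and-hold valuation is the \emph{speculative bubble}. Our question therefore also asks how large a bubble a given difference of opinion can support.

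In this paper, we answer it exactly for two traders with equivalent measures and no trading costs. Payoffs are normalized to lie in $[0,1]$. Let $\eps$ be the largest difference between the two buy-and-hold prices of such a payoff, that is, the total variation distance between $Q$ and $\Qb$. Then the supremum of the bubble over all markets is
\begin{equation}\label{eq:b}
b(\eps)=\begin{cases}\dfrac{\eps}{2}\Big(3+\log\dfrac1{2\eps}\Big), & 0<\eps\le\frac12,\\[2mm] 2\eps-\eps^2, & \frac12\le\eps<1.\end{cases}
\end{equation}
Resale can thus multiply a small disagreement by an unbounded factor. The factor is only logarithmic, however long the horizon and however frequent the trades. Theorem \ref{thm:two} gives the finer sharp bound that also depends on the claim's buy-and-hold price.

If only $n\ge2$ resales are allowed and $\eps\le\frac12$, the supremum is (Theorem \ref{thm:n})
\begin{equation}\label{eq:bn}
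b_n(\eps)=\frac{\eps}{2}\Big(3+\max_{\substack{s,t\ge1\\ s+t=1/\eps}}\big[\Theta_{n-1}(s)+\Theta_{n-2}(t)\big]\Big),
\qquad \Theta_N(s):=N\tanh\frac{\log s}{2N},\quad \Theta_0:=0.
\end{equation}
For small $\eps$, each early resale can add about $\eps$, and the effect saturates once $n$ is of order $\log(1/\eps)$. Both suprema are approached by ordinary Puts in the stochastic volatility model of \citet{LL}.

For $K$ traders we measure disagreement by the total gain $D$ that they expect from the best static side bets of unit size. When $D\le 1$, the largest bubble lies between $\frac D4(3+\log\frac1D)$ and $\frac D4(7+\log\frac1D)$ for every $K\ge2$ (Theorem \ref{thm:K}). The leading term does not depend on $K$. We do not determine the term of order $D$ when $K\ge3$.

The resale option has been studied under learning by \citet{Morris} and \citet{Werner}, under overconfidence by \citet{SX}, for derivatives by \citet{MN}, and with costly shorting by \citet{NS}. These works characterize equilibria and give conditions for a bubble to appear or to vanish. We are not aware of an earlier sharp model-free bound on its size. The nearest estimates come from other subjects. With $m$ trading dates, the bubble is at most the adapted total variation distance of \citet{EP}, for which \citet{AHP} proved the sharp bound $(2m-1)\eps$. This grows with the horizon. \citet{BZ} obtained horizon-free bounds on the causal total variation in terms of relative entropy. The Hellinger cut-and-paste inequalities of \citet{BJKS} yield a horizon-free bound of order $\sqrt\eps$.

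Our proofs use the method of special functions of \citet{Burk}; see also \citet{Os}. A concatenation of two measures corresponds to a bimartingale in the sense of \citet{AH}. Given that correspondence, Burkholder's weak-type inequality already yields the order $\eps\log(1/\eps)$, with a larger constant. The exponential and bilinear pieces of our special functions, and the staircase shape of our examples, have counterparts in Burkholder's work and in \citet{SVZ}. The exact results need two further ideas. The first is a \emph{shadow price} at which each trader's cumulative gain stays in a fixed band. The second is an exchange argument which shows that, with $n$ resales, the worst-case likelihood ratio never needs to cross $1$ after its first move.

Section \ref{sec:overview} sets up the problem and the two main tools. Sections \ref{sec:two}, \ref{sec:n} and \ref{sec:K} treat free resale, limited resale and many traders. Section \ref{sec:sv} realizes the extremal markets under stochastic volatility, and Section \ref{sec:further} collects applications.

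\section{Problem Overview}\label{sec:overview}

Let $(\Omega,\F,\Ph)$ carry a filtration $(\F_t)_{0\le t\le T}$ satisfying the usual conditions, with $\F_0$ trivial and $\F_T=\F$. Discrete time is included through piecewise constant filtrations. All amounts are discounted. Trader $j\in\{1,\dots,K\}$ uses a measure $Q_j\sim\Ph$ with density process $Z^j$. A \emph{claim} is a random variable $F$ with values in $[0,1]$, and its buy-and-hold prices are $P^j=\E^{Q_j}\{F\}$. These data form a \emph{market}. We say that given values of some quantities are \emph{approached} if the quantities converge to them along a sequence of markets.

When $K=2$ we write $Q,\Qb$ for the measures and $P,\Pb$ for the prices, and we set
\[
\eps=\|Q-\Qb\|:=\sup_{A\in\F}|Q(A)-\Qb(A)|.
\]
We assume $\eps>0$. Equivalence implies $\eps<1$.

\subsection{Concatenation and the Resale Price}

Take stopping times $0=\tau_0\le\dots\le\tau_m=T$ and \emph{owners} $j_1,\dots,j_m\in\{1,\dots,K\}$. The corresponding \emph{concatenation} is the probability measure $M$ given by
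\[
\frac{dM}{d\Ph}=\prod_{k=1}^m\frac{Z^{j_k}_{\tau_k}}{Z^{j_k}_{\tau_{k-1}}}.
\]
Periods may be empty, so a state-dependent choice of the next owner is covered. Put $\G_k=\F_{\tau_k}$. Optional sampling and Bayes' rule give
\begin{equation}\label{eq:kernel}
\E^M\{X\,|\,\G_{k-1}\}=\E^{Q_{j_k}}\{X\,|\,\G_{k-1}\}
\end{equation}
for every $\G_k$-measurable $X$ that is bounded or nonnegative. Let $\M$ be the set of all concatenations. The \emph{resale price} and the \emph{bubble} are
\[
\Pi=\sup_{M\in\M}\E^M\{F\}\qquad\text{and}\qquad \Pi-\max_jP^j.
\]
With finitely many dates, backward induction shows that $\Pi$ is obtained by taking, at each date, the highest conditional expectation of the next price. This is the equilibrium of \citet{HK}. For the counterpart in diffusion models, see Proposition 2.4 of \citet{MN}.

For two traders, let $\M_n$ consist of the concatenations with $n+1$ periods and alternating owners, where either trader may come first. The price with $n$ resales is $\Pi_n=\sup_{M\in\M_n}\E^M\{F\}$. The measures in Proposition 2.2 of \citet{LL} are the members of $\M_1$ whose first owner is the buyer.

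\subsection{Bimartingales}

We call a martingale $(x_k,y_k)$ in $[-1,\infty)^2$ a \emph{bimartingale} if one coordinate moves only at odd steps and the other only at even steps.

\begin{lemma}\label{lem:bi}
If $M\in\M_{m-1}$, then $x_k=\frac{dQ}{dM}|_{\G_k}-1$ and $y_k=\frac{d\Qb}{dM}|_{\G_k}-1$ form an $m$-step bimartingale under $M$, started at the origin, and
\[
\E^M|x_m-y_m|=2\eps,\qquad \E^M\{F\}-P=-\E^M\{x_mF\},\qquad \E^M\{F\}-\Pb=-\E^M\{y_mF\}.
\]
Conversely, every $m$-step bimartingale on a finite probability space that starts at the origin and stays in $(-1,\infty)^2$ arises in this way.
\end{lemma}

\begin{proof}
On $\G_k$, the density of $M$ is the product of its first $k$ factors. Hence the owner's density with respect to $M$ does not change during her period. The three identities are immediate. For the converse, let $M=\Ph$ be the given probability, and put $dQ=(1+x_m)\,dM$ and $d\Qb=(1+y_m)\,dM$. Let each period be owned by the trader whose coordinate is at rest. Every factor of the concatenated density then equals $1$.
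\end{proof}

\subsection{Shadow Prices}

At the price $h_k=\E^M\{F\,|\,\G_k\}$, each owner regards her trading gains as a fair game. If these gains were bounded, traders with similar measures would also regard each other's gains as nearly fair, and the bubble would be small. No bound holds uniformly in the number of trades. We therefore replace $h$ by a lower price $p$ at which the gains are confined.

A state $z=(p,g^1,\dots,g^K)$ records a price and the traders' accounts. While $j$ owns the claim, the state moves in the direction $d_j$ that raises $p$ and $g^j$ by one unit and fixes the other accounts.

\begin{lemma}\label{lem:shadow}
Let $\D\subset[0,1]\times\R^K$ be compact and convex, and let $H:\D\to\R$ be Borel with $H\ge p$. Suppose that, whenever $0<H(z)<1$, the restriction of $H$ to each segment $(z+\R d_j)\cap\D$ is continuous and concave, equals $0$ at the lower end, and is at least $1$ at the upper end.

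Let $M\in\M$ have $m$ periods, and let $z_0\in\D$ satisfy $H(z_0)=\E^M\{F\}$. Then there is a $\D$-valued $(\G_k)$-adapted process $z_k=(p_k,g_k)$, started at $z_0$, such that
\[
p_m\le F,\qquad \sum_j(g_m^j-g_0^j)=p_m-p_0,\qquad \E^{Q_j}\{g^j_m\}\ge g^j_0\quad\text{for all } j.
\]
\end{lemma}

\begin{proof}
We construct $z_k$ with $H(z_k)=h_k$. If $h_{k-1}\in\{0,1\}$, then $h_k=h_{k-1}$ and we put $z_k=z_{k-1}$. Otherwise let $\varphi(t)=H(z_{k-1}+td_{j_k})$. By concavity, $\varphi$ increases strictly from $0$ to $1$ and then stays at or above $1$. The inverse $\varphi^{-1}:[0,1]\to\R$ of the increasing part is convex, is Borel jointly with $z_{k-1}$, and vanishes at $h_{k-1}$. Put $z_k=z_{k-1}+\varphi^{-1}(h_k)\,d_{j_k}$.

Jensen's inequality and \eqref{eq:kernel} give $\E^{Q_{j_k}}\{\varphi^{-1}(h_k)\,|\,\G_{k-1}\}\ge0$. Since $g^j$ changes only when $j$ is the owner, it is a $Q_j$-submartingale. Each $d_j$ preserves $p-\sum_jg^j$. Finally, $p_m\le H(z_m)=F$.
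\end{proof}

Our functions $H$ are built from a single block. Its second argument is the \emph{room} left before an account reaches its limit. Let $w(v)=1/v-1$ for $0<v\le\frac12$ and $w(v)=e^{2-4v}$ for $v\ge\frac12$. On $[0,1]\times[0,\infty)$ define $U(0,0)=0$ and, elsewhere,
\begin{equation}\label{eq:U}
U(p,r)=\begin{cases}p\,w(p+r), & p\le\frac12,\\ (1-p)\,e^{-4r}, & p\ge\frac12.\end{cases}
\end{equation}

\begin{lemma}\label{lem:U}
We have $U\ge0$, $U(0,r)=0$, and $U(p,0)=1-p$ for $p>0$. Away from the origin, $U$ is $C^1$ and is concave along the lines on which $r$ is constant and those on which $p+r$ is constant.
\end{lemma}

\begin{proof}
The values are read off from \eqref{eq:U}. The function $w$ is $C^1$, and at $p=\frac12$ both formulas have value $\frac12e^{-4r}$ and gradient $-e^{-4r}(1,2)$. It remains to check concavity on each piece. For fixed $r$, the pieces are $p/(p+r)-p$, a positive multiple of $pe^{-4p}$ with $p\le\frac12$, and an affine function. For fixed $p+r$, they are a linear function and a positive multiple of $(1-p)e^{4p}$ with $p\ge\frac12$. All are concave.
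\end{proof}

\section{Free Resale between Two Traders}\label{sec:two}

Define
\begin{equation}\label{eq:Psi}
\Psi(p,\eps)=\min_{c\ge1}\big[\,q+e^{2-2c}\,q(1-q)\,\big],\qquad\text{where } q=(p+c\eps)\wedge1.
\end{equation}

\begin{theorem}\label{thm:two}
In every market with two traders,
\begin{equation}\label{eq:two}
\Pi\le\Psi(P\wedge\Pb,\eps)\le P\wedge\Pb+b(\eps).
\end{equation}
For all $p\ge0$ and $\eps>0$ with $p+\eps<1$, the values $(P,\Pb,\|Q-\Qb\|,\Pi)=(p,p,\eps,\Psi(p,\eps))$ are approached. For every $\eps\in(0,1)$, the bubble $b(\eps)$ is approached at distance $\eps$.
\end{theorem}

In the extremal markets, the traders agree on the buy-and-hold value of the claim itself. The whole excess price comes from timing.

\subsection{The Upper Bound}

Fix $c\ge1$ and put $\delta=e^{2-2c}$. Let $\D$ be the set of states with $p=g^1+g^2\in[0,1]$ and $g^1,g^2\le c/2$. Define
\[
H=p+\begin{cases}\delta\,(p-4g^1g^2), & (g^1,g^2)\in[0,\frac12]^2,\\ U(p,\frac c2-g^1\vee g^2), & \text{otherwise.}\end{cases}
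\]
Then $H\ge p$, $H=0$ when $p=0$, and $H=1$ when $p>0$ and $g^1\vee g^2=c/2$. A segment in Lemma \ref{lem:shadow} begins where $p=0$, and it ends where $p=1$ or the owner's account equals $c/2$. This gives the endpoint conditions. If $0<H(z)<1$, then $p>0$ and both accounts are below $c/2$, so $U$ is not evaluated at the origin along the segment.

To check concavity, by symmetry we fix $g^2=y$ and vary $g^1=x$. If $y<0$, then $x>y$ throughout and $H-p=U(x+y,\frac c2-x)$. If $y>\frac12$, then $x<y$ throughout and $H-p=U(x+y,\frac c2-y)$. Both are concave by Lemma \ref{lem:U}. If $0\le y\le\frac12$, then
\[
H-p=\begin{cases}U(x+y,\frac c2-y)=(x+y)\,w(\frac c2+x), & x\le0,\\ \delta\,(x+y-4xy), & 0\le x\le\frac12,\\ U(x+y,\frac c2-x)=(1-x-y)\,e^{4x-2c}, & x\ge\frac12.\end{cases}
\]
Each piece is concave. At both junctions the values match and the one-sided slopes equal $\delta(1-4y)$. Hence Lemma \ref{lem:shadow} applies.

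Let $M\in\M$. At $g^1=g^2=p/2$ we have $H=p+\delta p(1-p)$, which increases from $0$ to $1$. We may therefore start from $g^1_0=g^2_0=p_0/2$, where $p_0+\delta p_0(1-p_0)=\E^M\{F\}$. On $\D$ we have $|g^2|\le c/2$, so the expectations of $g^2_m$ under $Q=Q_1$ and $\Qb=Q_2$ differ by at most $c\eps$. Thus
\[
P\ge\E^Q\{p_m\}=\E^Q\{g_m^1\}+\E^Q\{g_m^2\}\ge\E^Q\{g_m^1\}+\E^{\Qb}\{g_m^2\}-c\eps\ge p_0-c\eps.
\]
The same bound holds for $\Pb$. So $p_0\le(P\wedge\Pb+c\eps)\wedge1$, which proves the first inequality in \eqref{eq:two}.

For the second, suppose $\eps\le\frac12$ and choose $\delta=2\eps$. Then $\Psi(p,\eps)-p\le c\eps+\delta/4=b(\eps)$. If $\eps\ge\frac12$, choose $c=1$. Then $q\ge\eps\ge\frac12$, so $\Psi(p,\eps)-p\le\eps+\eps(1-\eps)=b(\eps)$.

\subsection{Extremal Markets}\label{sec:extremal}

In this subsection, expectations are taken under $M$. We write $\mu$ for the terminal value of $x\wedge y$.

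\paragraph{Staircases.}
Let $y\ne0$ and $N\ge1$ satisfy $(-1)^Ny<0$, with $|y|\le1$ unless $N=1$. Put $\rho=|y|^{-1/N}$ and $z_i=(-\rho)^iy$, so that $z_0=y$ and $z_N=-1$. Start from a point $(x,y)\in[-1,\infty)^2$ with $|x|\le|y|$. At step $i\le N$, one coordinate rests at $z_{i-1}$. The other makes a mean-preserving move either to $z_{i-1}$, where the path stops, or to $z_i$.

The difference of the coordinates never changes sign, so its absolute value is a martingale. Each path ends on the diagonal or with $\mu=-1$. Since $\Theta_N(\rho^N)=N\frac{\rho-1}{\rho+1}$, conditioning on the first step gives by induction
\begin{equation}\label{eq:stair}
\E|\mu|=|y|+|x-y|\,\Theta_N(1/|y|).
\end{equation}
We also allow the empty staircase, with $N=0$ and $y=-1$.

\paragraph{From a bimartingale to a market.}
Consider a finite bimartingale that starts at $(\kappa,\kappa)$, with $\kappa>-1$, and ends on the diagonal or with $\mu=-1$. Fix a small $\eta>0$. On each path that ends off the diagonal, let the larger coordinate make one more mean-preserving two-point move at its next turn, landing at $-1$ with probability $1-\eta$. This changes neither $\mu$ nor the terminal mean of $|x-y|$. In terms of the new terminal values, put
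\[
F=1_{\{x=y<0\}},\qquad \frac{dQ}{dM}=\eta+(1-\eta)\frac{1+x}{1+\kappa},\qquad \frac{d\Qb}{dM}=\eta+(1-\eta)\frac{1+y}{1+\kappa}.
\]
By Lemma \ref{lem:bi}, $M$ is a concatenation of $Q$ and $\Qb$. We have $P=\Pb$, and as $\eta\to0$,
\begin{equation}\label{eq:close}
\|Q-\Qb\|\to\frac{\E|x-y|}{2(1+\kappa)},\qquad \E\{F\}\to M(\mu<0),\qquad P\to\frac{M(\mu<0)-\E\{\mu^-\}}{1+\kappa}.
\end{equation}

\begin{proof}[Proof of sharpness in Theorem \ref{thm:two}]
Take $q\in(0,1)$ and $c\ge1$, and put $\delta=e^{2-2c}$ and $\kappa=\delta(1-2q)$. From $(\kappa,\kappa)$, let $x$ and then $y$ move independently to $-\delta$ with probability $q$, and to $\delta$ otherwise. If they agree, stop. If not, run a staircase with $N$ even and the positive coordinate moving first, after an idle step if necessary.

The staircase survives step $i$ with probability $\pi_i=2\rho^{1-i}/(1+\rho)$, because $|x-y|$ is a martingale. It ends with $\mu>0$ exactly when it stops on the diagonal at an even step. This has probability
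\[
\pi_1-\pi_2+\dots-\pi_N=\frac{2\rho(1-\delta)}{(1+\rho)^2}\longrightarrow\frac{1-\delta}2\qquad(N\to\infty).
\]
On the staircase, $\mu$ has mean $-\delta$. By \eqref{eq:stair}, the mean of $\mu^-$ therefore tends to $\delta+\frac\delta2\log\frac1\delta=c\delta$. For the whole bimartingale we obtain
\[
\E|x-y|=4\delta q(1-q),\qquad M(\mu<0)\to q+\delta q(1-q),\qquad \E\{\mu^-\}\to\delta q^2+2c\delta q(1-q).
\]
By \eqref{eq:close}, the following values are approached:
\begin{equation}\label{eq:values}
\eps=\frac{2\delta q(1-q)}{1+\delta(1-2q)},\qquad P=\Pb=q-c\eps,\qquad \E^M\{F\}=q+\delta q(1-q).
\end{equation}

Now let $p$ and $\eps$ be given, with $p+\eps<1$. On $1\le c\le(1-p)/\eps$, the derivative of the bracket in \eqref{eq:Psi} is $\eps(1+\delta(1-2q))-2\delta q(1-q)$. It equals $-2p(1-q)\le0$ at the left end and $\eps(1-\delta)>0$ at the right end. At a zero of this derivative, \eqref{eq:values} reproduces the given $p$ and $\eps$, with $\E^M\{F\}\ge\Psi(p,\eps)$. The upper bound and the upper semicontinuity of $\Psi$ then force $\Pi\to\Psi(p,\eps)$.

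Finally, the bubble $b(\eps)$ is obtained from $(q,\delta)=(\frac12,2\eps)$ if $\eps\le\frac12$, and from $(q,\delta)=(\eps,1)$ otherwise.
\end{proof}

\section{A Limited Number of Resales}\label{sec:n}

Let $b_1(\eps)=\eps$. For $n\ge2$, define $b_n(\eps)$ by \eqref{eq:bn} when $\eps\le\frac12$, and as $2\eps-\eps^2$ when $\eps\ge\frac12$.

\begin{theorem}\label{thm:n}
In every market with two traders, and for every $n\ge1$,
\[
\Pi_n-P\vee\Pb\le b_n(\eps)\qquad\text{and}\qquad \Pi_n-P\wedge\Pb\le b_{n+1}(\eps).
\]
For every $n\ge1$ and $\eps\in(0,1)$, equality is approached in each of the two bounds.
\end{theorem}

\begin{example}
Formula \eqref{eq:bn} gives $b_2(\eps)=2\eps-\eps^2$. Also, $b_n(\eps)\sim n\eps$ as $\eps\to0$, and $b_n\uparrow b$ as $n\to\infty$. Uniformly in $n$ and $\eps$,
\[
b_n(\eps)=\eps\,n\tanh\frac{\log(1/\eps)}{2n}+O(\eps).
\]
Suppose that the traders never differ by more than one cent on a claim paying at most one dollar. Then one, two and three resales can support bubbles of about $1$, $1.99$ and $2.75$ cents. No amount of trading supports more than $3.46$ cents.
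\end{example}

By Lemma \ref{lem:bi}, we must maximize $\E|x_n\wedge y_n|$ given $\E|x_n-y_n|$. We first solve this problem for paths that stop on the diagonal. We then show that moves across the diagonal are useful only at the first step.

\subsection{Paths That Stop on the Diagonal}

We work on $[-1,R]^2$ for a fixed $R>1$. In the functions below, the first argument is the coordinate about to move. Put $A_0(x,y)=|x\wedge y|$ and
\begin{equation}\label{eq:A}
A_k(x,y)=\max\big\{(1-\lambda)|y|+\lambda A_{k-1}(y,z):\ \lambda\in[0,1],\ z\in[-1,R],\ (1-\lambda)y+\lambda z=x\big\}.
\end{equation}
By induction, $A_k$ is upper semicontinuous and
\begin{equation}\label{eq:Abasic}
A_k(x,y)\ge A_{k-1}(y,x),\qquad A_k(y,y)=|y|,\qquad A_k(x,-1)=A_k(-1,x)=1.
\end{equation}

Let $k\ge1$ and $y\ne0$. Define $N_k(y)$ as the largest even integer at most $k$ if $y<0$, as the largest odd integer at most $k$ if $0<y<1$, and as $1$ if $y\ge1$. With $N=N_k(y)$, put
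\[
\theta_k(y)=\Theta_N(1/|y|),\qquad y^*=\begin{cases}-\sgn(y)\,|y|^{1-1/N}, & N\ge1,\\ R, & N=0.\end{cases}
\]
Then $\theta_k(y)$ is nondecreasing in $k$, and is nonincreasing in $|y|$ on each side of $0$. Let $I_k(y)$ be the closed interval with endpoints $y$ and $y^*$, and let $I_k(0)=\{0\}$. The interval $I_k(y)$ contains every $x\in[-1,R]$ with $|x|\le|y|$. Interiors are taken in $\R$.

\begin{lemma}\label{lem:A}
For $k\ge1$:
\begin{enumerate}
\item[(a)] $A_k(x,y)=|y|+|x-y|\,\theta_k(y)$ if $y\neq0$ and $x\in I_k(y)$;
\item[(b)] $A_k(x,y)=A_{k-1}(y,x)$ if $x\notin\inte I_k(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$, and for $z\ne y$ let $\omega(z)=(A_{k-1}(y,z)-|y|)/|z-y|$. For $x\ne y$, we have $A_k(x,y)=|y|+|x-y|\max\omega(z)$, where $z$ ranges over the points such that $x$ lies between $y$ and $z$. It suffices to prove two facts:
\begin{enumerate}
\item[(i)] if $y\ne0$, then $\omega\le\theta_k(y)$ on $I_k(y)\setminus\{y\}$, with equality at $y^*$;
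\item[(ii)] outside $\inte I_k(y)$, $\omega(z)$ is nonincreasing in $|z-y|$ on each side of $y$.
\end{enumerate}

Let $k=1$. Then $\omega=0$ for $z>y$. If $y\le0$, then $\omega=1$ for $z<y$. If $y>0$, then $\omega=-1$ on $[0,y)$ and $\omega=\Theta_1(|z|/y)$ on $[-1,0)$. Both facts follow.

Now let $k\ge2$ and argue by induction. Whenever $y\in I_{k-1}(z)$, and in particular when $|z|\ge|y|$,
\begin{equation}\label{eq:omega}
\omega(z)=\frac{|z|-|y|}{|z-y|}+\theta_{k-1}(z).
\end{equation}

\emph{Points with $|z|\ge|y|$.} If $zy\ge0$, then $\omega=1+\theta_{k-1}(z)$ is nonincreasing in $|z|$. This settles $y=0$. If $y\ge1$, then $y^*=-1$, and \eqref{eq:Abasic} gives $\omega(y^*)=\theta_k(y)$. In the remaining case, $zy<0$ and $-1\le y<1$. Put $N=N_k(y)\ge1$, $s=\log(1/|y|)$ and $d=\log(|z|/|y|)$. For $|z|\le1$,
\[
\omega(z)=\tanh(d/2)+\Theta_{N-1}(e^{s-d}),\qquad 0\le d\le s.
\]
This is concave in $d$. Its maximum is $\Theta_N(e^s)=\theta_k(y)$ and is attained at $d=s/N$, that is, at $z=y^*$. For $z\ge1$ we have $\omega(z)=\tanh\frac{s+\log z}2-\tanh\frac{\log z}2$, which is nonincreasing. This proves (ii), and proves (i) apart from the inequality for $|z|<|y|$.

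\emph{Points with $|z|<|y|$.} If $y\notin\inte I_{k-1}(z)$, then $A_{k-1}(y,z)=A_{k-2}(z,y)$. Hence $\omega(z)=\theta_{k-2}(y)$ for $k\ge3$. For $k=2$, the symmetry of $A_0$ and the case $k=1$ give $\omega(z)\le\theta_1(y)$. In either case $\omega(z)\le\theta_k(y)$.

If $y\in\inte I_{k-1}(z)$, then $zy<0$ and \eqref{eq:omega} holds. Put $N'=N_{k-1}(z)$. If $N'=0$, then $k=2$ and $z<0<y$, so $\omega(z)=\Theta_1(|z|/y)\le\Theta_1(1/y)=\theta_2(y)$. If $N'\ge1$, then $|y|<|z|^{1-1/N'}\le1$. With $s=\log(1/|y|)$ and $d=\log(|y|/|z|)>0$, this says that $s>(N'-1)d$. Therefore
\[
\theta_{k-1}(z)-\Theta_{N'}(e^s)=\frac12\int_0^d\sech^2\frac{s+t}{2N'}\,dt\le\frac12\int_0^d\sech^2\frac t2\,dt=\frac{|y|-|z|}{|z-y|}.
\]
Since $N_k(y)=N'+1$, we conclude that $\omega(z)\le\Theta_{N'}(e^s)\le\theta_k(y)$.
\end{proof}

\subsection{The Exchange Argument}

Fix $c\ge1$ and put $\hat A_k(x,y)=A_k(x,y)-(c-\frac12)|x-y|$. The penalty is affine along each chord in \eqref{eq:A}, so $\hat A_k$ satisfies the same recursion. Let $B_0=\hat A_0$. For $k\ge1$, let $B_k(\cdot,y)$ be the least concave majorant of $\hat A_{k-1}(y,\cdot)$ on $[-1,R]$. Thus $B_k$ permits an arbitrary first move, followed by moves of the kind in \eqref{eq:A}.

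\begin{lemma}\label{lem:B}
For all $k\ge0$, we have $B_k(y,x)\le B_{k+1}(x,y)$.
\end{lemma}

\begin{proof}
The case $k=0$ holds by definition. The function $A_1(\cdot,y)$ is affine on each side of $y$, and its slope increases by at most $1$ at $y$. As $c\ge1$, the function $\hat A_1(\cdot,y)$ is concave. Hence $B_1=\hat A_1$, which gives the case $k=1$.

Let $k\ge2$. Fix $y$ and an affine majorant $\ell$ of $\hat A_k(y,\cdot)$. By upper semicontinuity, $B_{k+1}(\cdot,y)$ is the infimum of such majorants. So it suffices to show that $B_k(y,\cdot)\le\ell$. We have
\begin{equation}\label{eq:chord}
B_k(y,x)=\max\big\{\lambda\hat A_{k-1}(x,y_-)+(1-\lambda)\hat A_{k-1}(x,y_+):\ \lambda y_-+(1-\lambda)y_+=y\big\},
\end{equation}
where $\lambda\in[0,1]$ and $y_\pm\in[-1,R]$. This is upper semicontinuous in $x$. Suppose that $B_k(y,\cdot)-\ell$ has a positive maximum, and let $\bar x$ be the largest maximizer. Then
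\begin{equation}\label{eq:strict}
B_k(y,\bar x)>\hat A_k(y,\bar x).
\end{equation}
In particular $\bar x\ne-1$, because $\hat A_{k-1}(-1,\cdot)$ is affine.

Choose an optimal chord in \eqref{eq:chord} at $\bar x$. By Lemma \ref{lem:A}, on $I_k(\bar x)$ the function $\hat A_{k-1}(\bar x,\cdot)$ lies below the affine function $\hat A_k(\cdot,\bar x)$, with equality at the endpoints. Mass in $\inte I_k(\bar x)$ can therefore be spread to the endpoints without loss. The resulting finitely supported law is a mixture of laws with mean $y$ and at most two atoms. We may thus assume that $y_\pm\notin\inte I_k(\bar x)$.

If the chord is degenerate, or has $\bar x$ as an endpoint, then its value is at most $\hat A_k(y,\bar x)$ by \eqref{eq:A}. This contradicts \eqref{eq:strict}. So $y_-$, $y_+$ and $\bar x$ are distinct. As $I_k(R)=[-1,R]$, it follows that $\bar x<R$. Moreover, each of $y_\pm$ either equals $-1$ or exceeds $\bar x$ in absolute value. This is clear for $\bar x=0$. It follows from $|\bar x^*|>|\bar x|$ when $0<|\bar x|<1$, and from $I_k(\bar x)=[-1,\bar x]$ when $\bar x\ge1$.

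By \eqref{eq:Abasic} and Lemma \ref{lem:A}(a), both functions $\hat A_{k-1}(\cdot,y_\pm)$ are therefore affine near the interior point $\bar x$. Keeping the chord fixed in \eqref{eq:chord}, we see that $B_k(y,\cdot)-\ell$ locally dominates an affine function that touches it at $\bar x$. Since $\bar x$ is a maximizer, this affine function is constant. There are then maximizers larger than $\bar x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:n}]
\emph{Step 1: concavity of $b_n$.} Let $n\ge2$. Put $f(s)=\theta_{n-1}(1/s)$ for $s>0$, and $g(t)=\theta_{n-1}(-1/t)$ for $t\ge1$. On $[1,\infty)$ these are $\Theta_{n-1}$ and $\Theta_{n-2}$ in some order, while $f(s)=\frac{s-1}{s+1}$ on $(0,1]$. Both functions are $C^1$ and concave. Also $g'\le\frac12$, and $f'\ge\frac12$ on $(0,1]$. Hence $f(s)+g(t)$, subject to $s+t=1/v$, has a maximizer with $s\ge1$ if $v\le\frac12$, and one with $t=1$ if $v\ge\frac12$. It follows that
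\begin{equation}\label{eq:bnalt}
b_n(v)=\frac v2\Big(3+\max_{s>0,\ t\ge1,\ s+t=1/v}[f(s)+g(t)]\Big),\qquad 0<v<1.
\end{equation}
The maximum is concave in $1/v$, so $b_n$ is concave as a perspective function. Its right derivative at $\frac12$ equals $1$, and $b_n(0+)=0$.

\emph{Step 2: the bimartingale inequality.} Consider an $n$-step bimartingale from the origin with $\E|x_n-y_n|\le2\eps$, and put $\mu=x_n\wedge y_n$. We claim that
\begin{equation}\label{eq:mu}
\E\{\mu^-\}\le b_n(\eps)\qquad\text{if } n=1 \text{ or } \eps\le\tfrac12.
\end{equation}
For $n=1$, one coordinate vanishes and the other has mean zero, so the claim is clear.

Let $n\ge2$, and let $c\ge1$ be a supergradient of $b_n$ at $\eps$. By Lemma \ref{lem:A}, the functions $A_k$ do not depend on $R$ and grow at most linearly. As $R\to\infty$, the functions $B_k$ therefore increase to Borel functions on $[-1,\infty)^2$ of at most linear growth. These limits satisfy Lemma \ref{lem:B}, and for $k\ge1$ they are concave in the first argument. Applying that lemma and the conditional Jensen inequality at each step gives
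\[
\E\{\hat A_0(x_n,y_n)\}\le B_n(0,0).
\]
For $x\ne0$, Lemma \ref{lem:A}(a) gives $\hat A_{n-1}(0,x)=|x|\,(\frac32+\theta_{n-1}(x)-c)$, and this function vanishes at $x=0$. Its chord from $-1/t$ to $1/s$ takes the value $v\,(3+f(s)+g(t)-2c)$ at $0$, where $v=1/(s+t)$. By \eqref{eq:bnalt},
\[
B_n(0,0)=2\sup_{0<v<1}\,(b_n(v)-cv)^+=2\,(b_n(\eps)-c\eps).
\]
Finally, $\E\{\mu\}=-\frac12\E|x_n-y_n|$, and so
\[
2\,\E\{\mu^-\}=\E|\mu|-\E\{\mu\}=\E\{\hat A_0(x_n,y_n)\}+c\,\E|x_n-y_n|\le2b_n(\eps).
\]

\emph{Step 3: the price bounds.} Let $M\in\M_n$, with its $(n+1)$-step bimartingale. By Lemma \ref{lem:bi}, $\E^M\{F\}-P\wedge\Pb\le\E^M\{(x_{n+1}\wedge y_{n+1})^-\}$. The last owner's coordinate does not move at step $n+1$, so we also have $\E^M\{F\}-P\vee\Pb\le\E^M\{(x_n\wedge y_n)^-\}$. Jensen's inequality gives $\E^M|x_n-y_n|\le2\eps$. Now apply \eqref{eq:mu}. In the cases that it does not cover, the asserted bound equals $b(\eps)$ and follows from Theorem \ref{thm:two}.

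\emph{Step 4: sharpness.} For $n\ge2$, take a maximizer $(s,t)$ in \eqref{eq:bnalt} with $v=\eps$. From the origin, let the first move go to $1/s$ or $-1/t$. Continue with a staircase of length $N_{n-1}(1/s)$ or $N_{n-1}(-1/t)$, respectively. This takes at most $n$ steps, and $\E|x_n-y_n|=2\eps$. By \eqref{eq:stair}, $\E|\mu|=\eps\,(2+f(s)+g(t))$, so $\E\{\mu^-\}=b_n(\eps)$. For $n=1$, the same conclusions hold for a single move to $-1$ or $\eps/(1-\eps)$.

Now form the market of Section \ref{sec:extremal} with $\kappa=0$. For $n=1$ we make the extra move only on the path with $\mu=-1$, which does not affect \eqref{eq:close}. Each extra move comes right after the move to $-1$, so $M\in\M_n$. By \eqref{eq:close}, $\E^M\{F\}-P=\E^M\{F\}-\Pb\to b_n(\eps)$. This proves that the first bound is sharp.

For $n\ge2$, end this market after period $n$ and replace $F$ by $\E^M\{F\,|\,\G_n\}$. By \eqref{eq:kernel}, the buy-and-hold price of the owner of period $n+1$ is unchanged. The distance between the measures is also unchanged. So the second bound is sharp for $n-1$ resales.
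\end{proof}

\section{Markets with Many Traders}\label{sec:K}

Suppose that the traders may enter side bets at time $0$ and hold them to maturity. The total gain that they expect from the best bets of unit size is
\[
D=\sup\Big\{\sum_{j=1}^K\E^{Q_j}\{X_j\}:\ |X_j|\le1,\ \sum_{j=1}^KX_j=0\Big\}.
\]
For two traders, $D=2\eps$. This static quantity controls the dynamic bubble for every $K$.

\begin{theorem}\label{thm:K}
In every market with $K\ge2$ traders and $0<D\le1$,
\[
\Pi-\min_jP^j\le\frac D4\Big(7+\log\frac1D\Big).
\]
For every $K\ge2$ and $D\in(0,1]$, the bubble $\frac D4(3+\log\frac1D)$ is approached.
\end{theorem}

\begin{proof}
For the second assertion, use the markets of Theorem \ref{thm:two} with $\eps=D/2$, and add $K-2$ traders with the measure $Q$. This changes neither $D$ nor $\Pi$.

For the upper bound, put $\alpha=1+\frac14\log\frac1D\ge1$, so that $e^{4-4\alpha}=D$. Let $\D$ be the set of states with $0\le p\le1$ in which all the rooms $\alpha-g^j$ and $\alpha+\frac12+g^j-p$ are nonnegative. Let $u(p)=pe^{2-4p}$ for $p\le\frac12$, and $u(p)=1-p$ for $p\ge\frac12$. Then
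\begin{equation}\label{eq:u}
U(p,r)=e^{-4r}u(p)\quad\text{when } p+r\ge\tfrac12,\qquad\text{and}\qquad e^{4p-2}u(p)=u(1-p).
\end{equation}
Define $H=p+Dp(1-p)+\sum_j\psi(p,g^j)$, where
\[
\psi(p,g)=\begin{cases}
U(p,\alpha-g), & g\ge\frac12,\\
4e^{2-4\alpha}g^2\,u(p), & 0\le g\le\frac12,\\
4e^{2-4\alpha}g^2\,u(1-p), & -\frac12\le g\le0,\\
U(p,\alpha+\frac12+g-p), & g\le-\frac12.
\end{cases}
\]
Since $\psi(p,0)=0$, a trader who has not yet traded contributes nothing to $H$. This is why the bound does not depend on $K$.

Clearly $H\ge p$, and $H=0$ when $p=0$. If $p>0$ and a room vanishes, the corresponding term is $U(p,0)=1-p$, so $H\ge1$. Along each $d_j$, every room is either constant or has a constant sum with $p$. Hence a segment through a state with $0<H<1$ satisfies the endpoint conditions of Lemma \ref{lem:shadow} and avoids the singular point of $U$. The functions $4e^2g^2$ and $e^{4|g|}$ are tangent at $g=\pm\frac12$. By \eqref{eq:u}, $H$ is therefore $C^1$ along the segment.

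We check concavity along $d_j$. For $i\ne j$, the term $\psi(\cdot,g^i)$ is concave by Lemma \ref{lem:U} and \eqref{eq:u}. The same lemma covers the term $i=j$ where $|g^j|\ge\frac12$. For $0\le g\le\frac12$, the second derivative of $g^2u(p)$ in the direction $(1,1)$ is $2u+4gu'+g^2u''$. When $p>\frac12$, this equals $2(1-p)-4g\le1$. When $p<\frac12$, it equals
\[
e^{2-4p}\big[\,2p+4g(1-4p)+g^2(16p-8)\,\big].
\]
The bracket is affine in $p$. It is at most $\frac12$ at $p=0$ and at most $1$ at $p=\frac12$, so it is at most $\frac12+p\le\frac12e^{4p}$. In both cases the second derivative is at most $e^2/2$. Thus the second derivative of $\psi$ is at most $2e^{4-4\alpha}=2D$. The reflection $(p,g)\mapsto(1-p,-g)$ gives the same bound for $-\frac12\le g\le0$. The term $Dp(1-p)$ has second derivative $-2D$, so $H$ is concave along the segment.

Let $M\in\M$. Apply Lemma \ref{lem:shadow} with all $g_0^j=0$, and with $p_0$ determined by $p_0+Dp_0(1-p_0)=\E^M\{F\}$. Fix $i$ and consider the bets
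\[
X_j=g^j_m+\frac{p_0}K-1_{\{j=i\}}\,p_m.
\]
They sum to zero. Both $g^j_m$ and $g^j_m-p_m$ lie in $[-\alpha-\frac12,\alpha]$, so $|X_j|\le\alpha+\frac12$. Hence
\[
(\alpha+\tfrac12)D\ge\sum_j\E^{Q_j}\{X_j\}\ge p_0-\E^{Q_i}\{p_m\}\ge p_0-P^i.
\]
It follows that $\E^M\{F\}\le p_0+\frac D4\le P^i+(\alpha+\frac34)D$, which is the assertion.
\end{proof}

\begin{corollary}
Let $\beta(K,\eps)$ be the supremum of the bubble over markets with $K\ge2$ traders whose pairwise distances are at most $\eps\in(0,1)$. Along any sequence of pairs $(K,\eps)$, we have $\beta(K,\eps)\to0$ if and only if $K\eps\to0$.
\end{corollary}

\begin{proof}
Bets that sum to zero satisfy $\sum_j\E^{Q_j}\{X_j\}=\sum_{j\ge2}(\E^{Q_j}-\E^{Q_1})\{X_j\}$. So $D\le2(K-1)\eps$, and Theorem \ref{thm:K} gives sufficiency.

For necessity, we show that $\beta(K,\eps)\ge1-(1-\eps)^K$. Under $M$, reveal in turn $K$ independent signals, each firing with probability $\eps$. Then toss an independent coin that shows tails with probability $\eta$. Let $F=1$ if some signal fires and the coin shows heads, and $F=0$ otherwise. Put $\Lambda=1$ if no signal fires, and $\Lambda=\eta^{-1}1_{\{\text{tails}\}}$ otherwise. Define
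\[
\frac{dQ_j}{dM}=\eta+(1-\eta)\,\frac{1_{\{\text{signal $j$ does not fire}\}}}{1-\eps}\,\Lambda.
\]
Only the density of $Q_j$ moves when signal $j$ is revealed. At the coin toss, the density of any trader whose signal has fired is at rest, and all densities are at rest if no signal has fired. So $M$ is a concatenation. The pairwise distances equal $(1-\eta)\eps$, and $P^j\le\eta$. Also $\E^M\{F\}=(1-\eta)(1-(1-\eps)^K)$. Let $\eta\to0$.
\end{proof}

\section{Extremal Markets under Stochastic Volatility}\label{sec:sv}

The extremal claims above are indicators on finite trees. We now show that the bounds do not improve for vanilla options. Under $\Ph$, let
\begin{equation}\label{eq:sv}
dS_t=\sigma(Y_t)S_t\,dW_t,\qquad dY_t=a(t,Y_t)\,dt+\gamma(t)\,d\hat W_t,\qquad S_0=1,\quad Y_0=0,
\end{equation}
where $W$ and $\hat W$ are independent Brownian motions. The coefficients are smooth and bounded with bounded derivatives, $\gamma\ge0$, and $\sigma$ is bounded away from $0$. We do not require $\sigma$ to be monotone. This is a special case of the model in Section 4 of \citet{LL}.

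\begin{proposition}\label{prop:sv}
The sharpness assertions of Theorems \ref{thm:two}, \ref{thm:n} and \ref{thm:K} remain true if we allow only models \eqref{eq:sv}, the Put $F=(1-S_T)^+$, and equivalent martingale measures with bounded continuous volatility risk premia of the form $\phi(t,Y_t)$.
\end{proposition}

\begin{proof}
In the markets built for these theorems, every step has at most two outcomes. After adding irrelevant coin tosses at idle steps, we may take the sample space to be the set of $\xi\in\{-1,1\}^m$, with $\xi_k$ revealed at step $k$. The two measures have positive densities $\zeta$ and $\tilde\zeta$ with respect to the uniform law. Denote the $\{0,1\}$-valued claim by $F_0(\xi)$. It suffices to approximate the distance, the two prices, and the price under one given concatenation. The upper bounds in Theorems \ref{thm:two} and \ref{thm:n} then force $\Pi$ or $\Pi_n$ to converge.

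Put $t_k=kh$ for a small $h>0$, and let $o_k(\xi)=\sum_{i\le k}2^{-i}\xi_i$. The points $o_m(\xi)$ are distinct. On the first half of $[t_{k-1},t_k]$, let $a=0$ and let $\gamma$ be a smooth bump with $\int\gamma^2\,dt=\eta^2$. The increment of $Y$ there is $\eta G_k$, with $G_k$ standard normal. Set $\xi_k=\sgn G_k$. On the second half, let $\gamma=0$ and $a(t,y)=a_k(t)\sin(2^k\pi y)$, where $a_k\ge0$ is a smooth bump with integral $L$. After $t_m$, let $a=\gamma=0$.

For the flow in period $k$, the point $o_{k-1}$ is repelling and its neighbors $o_{k-1}\pm2^{-k}$ are attracting. On the event that $0<|\eta G_k|<2^{-k}$ for all $k$, induction gives $Y_{t_k}\to o_k(\xi)$ as $L\to\infty$. The probability of this event tends to $1$ as $\eta\to0$.

Choose a smooth positive function $\chi$, constant outside a compact set, with $\chi(o_m(\xi))=\zeta(\xi)$. Let $dQ/d\Ph$ be proportional to $\chi(Y_{t_m})$, and define $\Qb$ in the same way from $\tilde\zeta$. The function $v(t,y)=\E\{\chi(Y_T)\,|\,Y_t=y\}$ is smooth, is bounded away from zero, and has a bounded $y$-derivative. By It\^o's formula, $Q$ changes only the drift of $\hat W$. Its risk premium $\phi=-\gamma\,\partial_y\log v$ is bounded and continuous. Thus $Q$ is an equivalent martingale measure, and so is $\Qb$.

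Let $L\to\infty$ and then $\eta\to0$. The two densities stay uniformly bounded above and away from zero, and they converge in probability to $\zeta(\xi)$ and $\tilde\zeta(\xi)$. Their conditional expectations at the times $t_k$ therefore converge to those on the tree. So does the density of the concatenation at these times.

All these densities depend only on $\hat W$. Given $\hat W$, the Put has expected payoff
\[
2\Phi\Big(\tfrac12\Big(\int_0^T\sigma^2(Y_t)\,dt\Big)^{1/2}\Big)-1,
\]
where $\Phi$ is the standard normal distribution function. Choose $\sigma$ equal to $\nu$ near the points $o_m(\xi)$ with $F_0(\xi)=0$, and equal to $1/\nu$ near the others. Take limits in the order $L\to\infty$, $\eta\to0$, $h\to0$, $\nu\to0$. The conditional payoff then tends to $F_0(\xi)$ in probability, and bounded convergence completes the proof.
\end{proof}

\section{Further Applications}\label{sec:further}

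\subsection{Purchase Timing}

In \citet{LL}, the buyer's minimal cost is $V=\inf_\tau\E^{\Qb}\{\E^Q\{F\,|\,\F_\tau\}\}$. Her profit is $J=\Pb-V$, and her delayed purchase premium is $L=P-V$. Theorem \ref{thm:n} with $n=1$, applied to $1-F$, gives
\[
J\wedge L\le\eps\qquad\text{and}\qquad J\le2\eps-\eps^2.
\]
Both bounds are sharp, as one sees by making the buyer the first owner in Step 4. For small $\eps$, one well-timed purchase can thus earn almost twice as much as the best immediate purchase of \emph{any} claim with the same payoff range. It cannot earn more.

\subsection{Calls and American Options}

Suppose that a nonnegative stock price $S$ is a martingale under both measures. By \eqref{eq:kernel}, $\E^M\{S_T\}=S_0$ for every $M\in\M$. A Call and a Put with the same strike therefore carry the same bubble, which is at most $b(\eps)$ times the discounted strike.

Now consider an American option with an adapted right-continuous payoff process $X$ in $[0,1]$. Let $P^A=\sup_\tau\E^Q\{X_\tau\}$. The function $\Psi$ is nondecreasing in $p$, so applying Theorem \ref{thm:two} to each $X_\tau$ gives $\sup_{M,\tau}\E^M\{X_\tau\}\le\Psi(P^A,\eps)$.

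\subsection{Time-Consistent Sets of Priors}

A set of priors is made dynamically consistent by closing it under concatenation \citep{ES,Delbaen}. Theorem \ref{thm:two}, applied to indicators, gives the cost of doing so. Every measure $M$ in the $L^1$-closed convex hull of the concatenations of $Q$ and $\Qb$ satisfies
\[
\|M-Q\|\le b(\|Q-\Qb\|),
\]
and no smaller continuous function can replace $b$.

\subsection{Other Extensions}

Two problems remain open here. The first is the exact worst case for $K\ge3$, where Theorem \ref{thm:K} leaves a gap of $D$. The second is the effect of trading costs and risk aversion, under which the equilibrium price is no longer a plain supremum over concatenations.

\end{document}
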